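# On Optimal Designs for Locating a Symmetric Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly concave regression function of Hölder smoothness $\beta\ge 2$ on a $d$-dimensional cube. Its peak has unknown shape but is centrally symmetric, exactly or to a given order. The function is observed at $n$ points chosen in advance, with Gaussian errors of standard deviation $\sigma\in[0,1]$. We find the minimax order of the error in locating the maximum for the regular grid, for well separated designs, for all fixed designs, and for all random designs. For random designs, a logarithmic gap remains in two borderline cases with very small noise. Under exact symmetry, with fixed $\sigma>0$ and $d>2\beta$, the four orders are $n^{-\beta/d}$, $n^{-(\beta+1)/(d+2)}$, $n^{-2\beta/(2\beta+d)}$ and $n^{-1/2}$, so no fixed design attains the parametric rate. An optimal fixed design is a vernier made of two coprime lattices.

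*Key words and phrases.* Location of maximum, optimal design, symmetry, randomization, minimax rate

## 1. Introduction

Suppose that we observe
$$Y_i=m(x_i)+\sigma\varepsilon_i,\qquad x_i\in[0,1]^d,\quad i=1,\dots,n,\tag{1}$$
where the $\varepsilon_i$ are independent standard normal variables and all design points are selected before the experiment starts. We want to select them so that $\theta=\arg\max m$ can be estimated as precisely as possible.

In nonparametric regression, such questions are usually treated by optimizing a density of design points [6, 12]. Hlávka [10, 11] did so for Müller's kernel estimators of maxima and zeros [13], and obtained powers of the prior density of $\theta$. The choice of the density changes the constant but not the rate. For strongly concave functions of smoothness $\beta$ and independently sampled design points, the minimax rate is Tsybakov's $n^{-(\beta-1)/(2\beta+d)}$, see [2]. Faster rates are known for multi-stage designs [4].

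The simulations in [10] contain an exception to the kernel theory. For a symmetric peak, the best bandwidth grew with the sample size, and the best design was far from the predicted one. Symmetry is known to matter: a centre of symmetry can be estimated at the parametric rate in the location model [15] and in white noise [7], and so can an axis of symmetry of a planar image on a grid [5]. To our knowledge, the corresponding design problem has not been solved.

We solve it up to constant factors, optimizing over designs and estimators together. Table 1 gives the result for exact symmetry. Theorems 1–3 also cover peaks that are symmetric only to a finite order.

TABLE 1. Order of the minimax root mean squared error for an exactly symmetric, strongly concave peak of smoothness $\beta\ge2$, uniformly in $\sigma\in[0,1]$. For random designs with $\sigma<n^{-\beta/d}$ and $\beta\in\{2,d/2\}$, our lower bound is smaller by the factor $(\log n)^{3/2}$

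| Designs | Any $\sigma$ | Fixed $\sigma>0$, $d>2\beta$ |
|---|---|---|
| regular grid | $\sigma n^{-1/2}+n^{-\beta/d}$ | $n^{-\beta/d}$ |
| separated | $\sigma n^{-1/2}+(\sigma^2n^{-\beta-1})^{1/(d+2)}+n^{-(\beta+1)/d}$ | $n^{-(\beta+1)/(d+2)}$ |
| all fixed | $\sigma n^{-1/2}+(\sigma/n)^{2\beta/(2\beta+d)}+n^{-2\beta/d}$ | $n^{-2\beta/(2\beta+d)}$ |
| all random, $d\ge2\beta$ | $\sigma n^{-1/2}+n^{-\beta/d-1/2}$ | $n^{-1/2}$ |
| all random, $d<2\beta$ | $\sigma n^{-1/2}+\sigma^{1-d/(2\beta)}n^{-1}+n^{-2\beta/d}$ | not applicable |

The rates are governed by the number of pairs of design points that are nearly mirror images about the unknown $\theta$. A design density does not determine this number. For example, let $d=1$, $\beta=4$ and $\sigma=0$. The equidistant design gives $n^{-4}$, the quantiles of a bounded density cannot do better than $n^{-5}$, and the optimal design gives $n^{-8}$.

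Several ingredients come from other problems. Coprime lattices are used in array signal processing [17]. The correction of an interpolant at a random point goes back to Bakhvalov's work on quadrature [3]. In variance estimation, close pairs of design points make random designs better than the grid [14, 18]. There, a constant variance can be estimated at the parametric rate by replicating observations. Here the required pairing depends on $\theta$, and this limits every fixed design.

Section 2 introduces the assumptions and the estimator. Section 3 constructs the designs and proves the lower bounds for fixed designs. The lower bound for random designs is in Section 4, and Section 5 gives concluding remarks.

## 2. Mirror estimator of location of maximum

Fix $d\ge1$, $\beta\in[2,\infty)$, $\gamma\in[\beta,\infty]$, $L\ge2$ and $\kappa\in(0,1]$. Put $k=\lceil\beta\rceil-1$ and $\Theta=[1/3,2/3]^d$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these parameters, and $n$ is assumed to exceed such a constant. The noise level $\sigma\in[0,1]$ may depend on $n$. Designs and estimators may use all of these quantities.

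Let $\mathcal F$ be the class of functions on $[0,1]^d$ with the following two properties.

(A1) The function $m$ is twice continuously differentiable, $-LI\le\nabla^2m\le-L^{-1}I$, and its maximum is attained at $\theta\in\Theta$. Its partial derivatives of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.

(A2) Whenever $\theta\pm t\in[0,1]^d$, we have $|m(\theta+t)-m(\theta-t)|\le L|t|^\gamma$. For $\gamma=\infty$, the right-hand side is read as zero.

If $\gamma=\beta\le3$, then (A2) follows from (A1) up to the value of $L$. The usual problem without symmetry is therefore included for these $\beta$.

A design has at most $n$ points, and repetitions are allowed. Write $\Delta=n^{-1/d}$. We compare four increasing classes $\mathcal D$ of designs.

- **grid:** the design $\{(i-\frac12)/K:1\le i\le K\}^d$, where $K=\lfloor n^{1/d}\rfloor$.
- **sep:** fixed designs whose points are at mutual distances at least $\kappa\Delta$. For $d=1$, these include the quantile designs of [10] for all densities bounded by $1/\kappa$.
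- **fix:** all fixed designs.
- **ran:** all random designs that are independent of the errors. Their points need not be mutually independent.

The minimax risk is
$$R_{\mathcal D}=\inf_{\text{design in }\mathcal D}\ \inf_{\hat\theta}\ \sup_{m\in\mathcal F}\big(E|\hat\theta-\theta|^2\big)^{1/2}.$$

For a window width $h\in[\Delta,1]$, put
$$N=nh^d,\qquad M(\ell)=N(\ell/\Delta)^d,\qquad \ell_1=\Delta^2/h .$$
Thus $M(\ell_1)=1$ and $M(\Delta)=N$. We shall see that $M(\ell)$ is the order of the number of mirror pairs with mismatch $\ell$ that can be guaranteed in the window. With all minima taken over $\ell\in[\ell_1,\Delta]$, define
$$\begin{aligned}
\eta_{\rm grid}(h)&=\Delta^\beta+\sigma N^{-1/2},&
\eta_{\rm sep}(h)&=\min\{\ell\Delta^{\beta-1}+\sigma M(\ell)^{-1/2}\},\\
\eta_{\rm fix}(h)&=\min\{\ell^\beta+\sigma M(\ell)^{-1/2}\},&
\eta_{\rm ran}(h)&=\min\{(\ell^\beta+\sigma)M(\ell)^{-1/2}\}.
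\end{aligned}\tag{2}$$
Each function is continuous and nonincreasing, with $\eta_{\mathcal D}(\Delta)\ge\Delta^\beta$ and $\eta_{\mathcal D}(1)<1$.

From now on, $h$ is the unique solution of $\eta_{\mathcal D}(h)=h^\gamma$ if $\gamma<\infty$, and $h=1$ if $\gamma=\infty$. We set
$$\eta=\eta_{\mathcal D}(h),\qquad r=r_{\mathcal D}=\eta/h.\tag{3}$$
In both cases $\eta\le h^\beta$. Our aim is to compare $R_{\mathcal D}$ with $r_{\mathcal D}$.

The estimator is based on the contrasts $\Gamma_t(z)=m(t+z)-m(t-z)$. Put $\tau=1/(6L^2)$ and $H_0=1/(12L^2+6)$.

**Lemma 1** *Let $m\in\mathcal F$, $0<H\le H_0$, $t\in\Theta$, $v=t-\theta$ and $|z|\le2H$. Then, with $H^\infty=0$,*
$$|\Gamma_t(z)|\le C(H|v|+H^\gamma).$$
*If $v\neq0$ and $\big|z/H-v/|v|\big|\le3\tau$, then also $-\Gamma_t(z)\ge H|v|/(2L)-CH^\gamma$.*

*Proof.* Suppose first that $|v|\le4L^2H$, so that $|v|+|z|\le1/3$. The even part $g$ of $m(\theta+\cdot)$ obeys the same Hessian bounds as $m$, and
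$$g(v+z)-g(v-z)=\frac12\int_{-1}^1\!\int_{-1}^1v^\top\nabla^2g(sv+s'z)\,z\,ds\,ds'=2v^\top Gz,$$
where $-LI\le G\le-L^{-1}I$. By (A2), the odd part contributes at most $CH^\gamma$ to $|\Gamma_t(z)|$.

If $|v|>4L^2H$, write $\nabla m(t)=Gv$, with $G$ obeying the same bounds. Taylor's formula gives $|\Gamma_t(z)-2v^\top Gz|\le2LH^2\le H|v|/(2L)$.

In both cases $|v^\top Gz|\le2LH|v|$. Under the additional condition, $-2v^\top Gz\ge2H|v|(L^{-1}-3\tau L)=H|v|/L$. □

Let $\mathcal U$ be a fixed finite $\tau$-net of the unit sphere, and let $T$ be a maximal $r$-separated subset of $\Theta$. Given statistics $S(t,u)$, the *mirror estimator* is
$$\hat\theta=\arg\min_{t\in T}\max_{u\in\mathcal U}|S(t,u)|.$$

**Lemma 2** *Let $m\in\mathcal F$, $H\le H_0$ and $H\asymp h$. Assume that $S(t,u)=\bar\Gamma(t,u)+\zeta(t,u)$ for all $t\in T$ and $u\in\mathcal U$, where $\bar\Gamma(t,u)$ is an average of $\Gamma_t(z)$ over possibly random points with $|z/H-u|\le2\tau$, and*
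$$P\{|\zeta(t,u)|>x\eta\}\le C\exp(-cx^2),\qquad x>0.\tag{4}$$
*Then $E|\hat\theta-\theta|^2\le Cr^2$.*

*Proof.* Take $t_0\in T$ with $|t_0-\theta|\le r$, and note that $H^\gamma\le C\eta$. If $\hat\theta=t$, Lemma 1 applied at $t$ and $t_0$ gives
$$ch|t-\theta|\le C\eta+\max_u|\zeta(t,u)|+\max_u|\zeta(t_0,u)|.$$
Hence $P(\hat\theta=t)\le C\exp(-c|t-\theta|^2/r^2)$. At most $C(1+x)^d$ points of $T$ lie within $xr$ of $\theta$. Summation over $t\in T$ proves the claim. □

## 3. Optimal arrangement of design points

### 3.1 Vernier designs

A *stencil* with base $a$ and step $w$ is the set $a+w\{0,\dots,k\}^d$. Let $I_am$ be the tensor Lagrange interpolant of $m$ on the stencil, and let $I_aY$ be that of the observations. For $|x-a|\le Cw$, the interpolation weights are bounded and
$$|m(x)-I_am(x)|\le C|x-a|\,w^{\beta-1}.\tag{5}$$
Indeed, $I_a$ reproduces the Taylor polynomial of degree $k$. Therefore $m-I_am$ has gradient at most $Cw^{\beta-1}$, and it vanishes at $a$.

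**Theorem 1** *Under (A1) and (A2), $R_{\mathcal D}\le Cr_{\mathcal D}$ for each of the four classes and all $\sigma\in[0,1]$.*

*Proof.* Let $\ell$ attain the minimum in (2), with $\ell=\Delta$ for the grid, and write $M=M(\ell)$. Let $c_1=\tau/\sqrt d$, let $C_1\ge28$ be a large constant, and put
$$H=\max(H_0h,\,C_1\Delta/c_1),\qquad p=\max(c_1HM^{-1/d},\,C_1\Delta),$$
$$q=\lfloor p/(C_1\Delta)\rfloor,\qquad \lambda=p/\{q(q+1)\}.$$
Then $h\asymp H\le H_0$, $p\le c_1H$ and $C_1\Delta\le p/q\le2C_1\Delta$. Since $hM^{-1/d}=\Delta^2/\ell\ge\Delta$, we also have $(H/p)^d\asymp M$ and $\lambda\asymp\ell$.

Consider the lattices
$$\mathcal A=\frac pq\,\mathbb Z^d,\qquad\mathcal B=\frac p{q+1}\,\mathbb Z^d .$$
Both contain $p\mathbb Z^d$. As $q$ and $q+1$ are coprime, $\mathcal A+\mathcal B=\lambda\mathbb Z^d$. Consequently, for every $x\in\mathbb R^d$ there is a coset $\mathcal B_x\subset\mathcal B$ of $p\mathbb Z^d$ such that
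$$x-b\in a(b)+[0,\lambda)^d\quad\text{with }a(b)\in\mathcal A,\qquad\text{for all }b\in\mathcal B_x.\tag{6}$$
Different points $b$ have different partners $a(b)$. The ball $O(t,u)$ with centre $t+Hu$ and radius $\tau H$ contains at least one point of each coset, and the number of these points is of order $M$.

In the designs below, only points in the unit cube are retained. For $C_1$ large, there are at most $n$ of them. All points used by the statistics lie within $2H+C\Delta$ of $\Theta$, hence in the cube.

In each case, $S(t,u)$ is an average of $\asymp M$ terms
$$Y(y)-\hat m(2t-y),$$
where $Y(y)$ is the observation at a design point $y$. Such a term estimates $\Gamma_t(y-t)$. It involves a bounded number of observations, with bounded weights, and each observation enters a bounded number of terms. Given the design, the errors $\varepsilon_i$ thus contribute to $\zeta(t,u)$ a centred normal variable of variance at most $C\sigma^2/M$. To verify (4), it remains to control the error of $\hat m$ in the absence of noise.

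*The grid.* Average over all grid points $y\in O(t,u)$. Obtain $\hat m(2t-y)$ from a grid stencil based at a point nearest to $2t-y$. By (5), its error is at most $C\Delta^\beta$.

*Fixed designs.* Observe once at each $b\in\mathcal B$, and on a stencil of step $\lambda$ based at each $a\in\mathcal A$. Average over $y=b\in\mathcal B_{2t}\cap O(t,u)$, with $\hat m=I_{a(b)}Y$. By (5) and (6), the error is at most $C\ell^\beta$.

*Random designs.* Modify the preceding design by independent random choices. Move each $b$ to a uniform point $y_b$ of $b+[0,\lambda)^d$. For each $a$, add a uniform point $x_a^*$ of $Q_a=a+[-\lambda,\lambda]^d$.

Let $b\in\mathcal B_{2t}\cap O(t,u)$ and $a=a(b)$. Then $|y_b-t-Hu|\le2\tau H$, and $2t-y_b$ is uniform on a nonrandom cube $Q'\subset Q_a$ of side $\lambda$. Put
$$\hat m(2t-y_b)=I_aY(2t-y_b)+2^d\,\mathbf 1\{x_a^*\in Q'\}\,\{Y(x_a^*)-I_aY(x_a^*)\}.$$
With $f=m-I_am$, the error without noise is
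$$f(2t-y_b)-2^d\,\mathbf 1\{x^*_a\in Q'\}f(x_a^*).$$
These errors are centred, bounded by $C\ell^\beta$, and independent for different $b$. By Hoeffding's inequality, their average is sub-Gaussian with scale $C\ell^\beta M^{-1/2}$.

*Separated designs.* If $q<28$, then $\ell\asymp\Delta$ and the grid suffices. Otherwise put $w=p/(7q)$, and let $e_1$ be the first coordinate vector. Observe on the three lattices $\mathcal A+jwe_1$, $j\in\{0,1,3\}$. Observe also at those $b\in\mathcal B$ for which $b_1/w$ has distance at least $1/4$ from $\{0,1,3\}+7\mathbb Z$. All mutual distances are at least $w/4\ge\Delta$.

Each of the three cosets $\mathcal B_{2t-jwe_1}$ is kept or deleted as a whole. Suppose that all three are deleted. By (6) and $\lambda/w<1/4$, the integer $i$ nearest to $2t_1/w$ then satisfies $i-j\in\{0,1,3\}$ modulo 7 for $j=0,1,3$. This is impossible, because $\{0,1,3\}\cap\{1,2,4\}\cap\{3,4,6\}$ is empty.

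Average over the points $b\in O(t,u)$ of a kept coset, and use the stencil of step $p/q$ based at $a(b)+jwe_1$. By (5), the error is at most $C\ell\Delta^{\beta-1}$.

Thus (4) holds in all four cases, and Lemma 2 applies. □

### 3.2 Lower bounds for fixed designs

Let $\Theta_0=[0.4,0.6]^d$. For a fixed design and $\theta\in\Theta_0$, let $X_\theta$ be the multiset of those points $x_i-\theta$ that lie in $[-2h,2h]^d$. Call $y\in X_\theta$ *$\rho$-matched* if $\operatorname{dist}(y,-X_\theta)\le\rho$. Let $\nu_\theta(\rho)$ be the number of $\rho$-matched points.

**Lemma 3** *For every fixed design there is a set $\Theta_1\subset\Theta_0$, of at least half the volume of $\Theta_0$, on which $\#X_\theta\le CN$. It can be chosen so that, for $\theta$ uniform on $\Theta_1$ and all $\rho>0$,*
$$E\,\nu_\theta(\rho)\le CM(\rho).$$

*Proof.* Split $\Theta_0$ into $\lceil1/h\rceil^d$ congruent cubes. A design point is within sup-distance $2h$ of at most $C$ of them. Hence at least half of the cubes have at most $CN$ design points within this distance. Let $\Theta_1$ be their union.

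For $\theta$ uniform on one such cube, each of the at most $CN^2$ relevant pairs $(i,j)$, including those with $i=j$, satisfies $|x_i+x_j-2\theta|\le\rho$ with probability at most $C(\rho/h)^d$. Finally, $N^2(\rho/h)^d=M(\rho)$. □

We say that a function has *size $A$ at scale $w\le1$* if its derivatives of order $i$ are bounded by $Aw^{-i}$ for $0\le i\le k+1$. Its Hessian and its Hölder constant in (A1) are then at most $CAw^{-\beta}$. Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1,1]^d$ and supported in $[-2,2]^d$.

**Lemma 4** *Consider a fixed design, $\theta\in\Theta_0$ and $w\le h$. Assume that there is an odd function $s$ of size $Cw^\beta/\eta$ at scale $w$ such that*
$$\eta^2\sum_{y\in X_\theta}\{s(y)-1\}^2\le C\sigma^2.\tag{7}$$
*Then $\sup_{m\in\mathcal F}E|\hat\theta-\arg\max m|^2\ge cr^2$ for every estimator based on this design.*

*Proof.* Put $\delta=c_0r$ with a small constant $c_0$, write $y=x-\theta$, and define
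$$m_0(x)=-\tfrac12|y|^2+\delta y_1,\qquad m_1(x)=m_0(x)+\delta y_1\chi(y/h)\{s(y)-1\}.$$
The function $m_0$ belongs to $\mathcal F$ and has its maximum at $\theta+\delta e_1$.

The term $\delta y_1\chi(y/h)s(y)$ has size $Cc_0w^\beta$ at scale $w$. The term $\delta y_1\chi(y/h)$ has size $Cc_0\eta\le Cc_0h^\beta$ at scale $h$. Hence $m_1$ satisfies the Hessian and Hölder bounds for small $c_0$.

The odd part of $m_1$ in $y$ is $\delta y_1\{1-\chi(y/h)\}$. It vanishes for $|y|\le h$, so the maximum of $m_1$ is at $\theta$. If $\gamma<\infty$, then (A2) holds because $\delta=c_0h^{\gamma-1}$. If $\gamma=\infty$, then $h=1$ and the odd part vanishes on the whole design region.

By (7), $\sum_i\{m_1(x_i)-m_0(x_i)\}^2\le\sigma^2$ for small $c_0$. The two laws of the data thus have Kullback–Leibler divergence at most $1/2$, and they coincide if $\sigma=0$. The two-point bound [16, Theorem 2.2] completes the proof. □

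**Theorem 2** *Under (A1) and (A2), $R_{\mathcal D}\ge cr_{\mathcal D}$ for $\mathcal D\in\{\mathrm{grid},\mathrm{sep},\mathrm{fix}\}$ and all $\sigma\in[0,1]$.*

*Proof.* For an arbitrary design in $\mathcal D$, we find $\theta$ and $s$ as in Lemma 4. If $\sigma N^{-1/2}\ge\eta/2$, take $\theta\in\Theta_1$ and $s=0$. We may therefore assume the opposite, which by (2) implies $\Delta^\beta\ge\eta/2$.

For the grid, choose $\theta\in\Theta_0$ so that $Ky_1\in\frac14+\mathbb Z$ for all $y\in X_\theta$. Take $s(y)=\sin(2\pi Ky_1)$ and $w=\Delta$. The sum in (7) is zero.

For the other two classes, put $B(\ell)=\ell\Delta^{\beta-1}$ if $\mathcal D=\mathrm{sep}$, and $B(\ell)=\ell^\beta$ if $\mathcal D=\mathrm{fix}$. Let $\ell$ be the smallest number in $[\ell_1,\Delta]$ with $B(\ell)\ge\eta/2$. Let $\rho$ be a sufficiently small constant multiple of $\ell$. Lemma 3 provides $\theta$ with $\nu_\theta(\rho)\le M(\ell)/2$.

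If $\ell=\ell_1$, then $\nu_\theta(\rho)=0$. Otherwise $B(\ell)=\eta/2$, and (2) gives $\sigma M(\ell)^{-1/2}\ge\eta/2$. In either case,
$$\eta^2\nu_\theta(\rho)\le2\sigma^2.$$
So (7) holds if $s=1$ at the points of $X_\theta$ that are not $\rho$-matched and $|s|\le1$ at the remaining ones. We take $s(y)=\phi(y)-\phi(-y)$, with $\phi$ chosen as follows.

If $\mathcal D=\mathrm{fix}$, convolve the indicator of the $\rho/4$-neighbourhood of the unmatched points with a smooth probability kernel of radius $\rho/4$. The result $\phi$ takes values in $[0,1]$, equals 1 at these points, and vanishes on $-X_\theta$. It has size $C$ at scale $\ell$, and $\ell^\beta/\eta\ge1/2$.

If $\mathcal D=\mathrm{sep}$, centre at each unmatched point $y$ a smooth bump of radius $\kappa\Delta/3$ with value 1 at $y$. The supports are disjoint, and each contains at most one point $y'$ of $-X_\theta$. If $y'$ exists, multiply the bump by the affine function
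$$z\mapsto(z-y')^\top(y-y')/|y-y'|^2,$$
whose gradient is at most $1/\rho$. Let $\phi$ be the sum of the resulting bumps. It equals 1 at the unmatched points, and it vanishes at the matched points and on $-X_\theta$. It has size $C\Delta/\ell$ at scale $\Delta$, and $\Delta/\ell=\Delta^\beta/B(\ell)\le2\Delta^\beta/\eta$. □

## 4. Lower bound for random designs

The function $m_1$ in Lemma 4 depends on the design, so it cannot be used against a random design. We use a random peak with fluctuations on many scales instead. For each realized design, we show that a shift of this peak can be nearly cancelled at the design points by a small change of the fluctuations.

**Theorem 3** *Assume (A1) and (A2), and let $\sigma\in[0,1]$. If $\sigma\ge n^{-\beta/d}$ or $\beta\notin\{2,d/2\}$, then $R_{\rm ran}\ge cr_{\rm ran}$. In the remaining cases, $R_{\rm ran}\ge c(\log n)^{-3/2}r_{\rm ran}$.*

*Proof.* If $\sigma\ge\Delta^\beta$, then $\eta\le2\sigma N^{-1/2}$. By averaging, there is $\theta\in\Theta_0$ with $E\,\#X_\theta\le CN$. The two functions in the proof of Lemma 4 with $s=0$ do not depend on the realized design. The joint laws of design and responses have divergence at most $Cc_0^2\eta^2N/\sigma^2\le1/2$, and the claim follows.

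From now on, let $\sigma<\Delta^\beta$ and put $\ell_*=\max(\sigma^{1/\beta},\ell_1)$. We distinguish case I, $\sigma\ge\ell_1^\beta$, from case II, $\sigma<\ell_1^\beta$. By (2),
$$\eta\le2\ell^\beta M(\ell)^{-1/2}\qquad\text{for }\ell_*\le\ell\le\Delta.\tag{8}$$

*Step 1: scales and weights.* Put $Q=k+d+2$ and $w_j=2^{-j}$. Take a compactly supported orthonormal tensor wavelet basis of class $C^{Q+1}$ whose wavelets are orthogonal to polynomials of degree $k$ [8]. Normalize the functions of level $j$ to the form $\psi(2^jt-i)$. Their supports have diameter at most $Dw_j$, for a constant $D\ge1$.

Choose levels $j_0<J$ with $w_{j_0}\asymp\Delta$, $Dw_{j_0}\le\Delta$ and $c_2\ell_*/2<w_J\le c_2\ell_*$. The small constant $c_2$ is specified in Step 3. Let $\{\psi_\mu\}$ consist of the scaling functions of level $j_0$ and the wavelets of levels $j_0,\dots,J-1$. For $\mu$ of level $j$, write $c_\mu(f)=w_j^{-d}\int f\psi_\mu$.

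The operator $\Pi f=\sum_\mu c_\mu(f)\psi_\mu$ is the projection on the scaling functions of level $J$. It reproduces polynomials of degree $k$, and
$$|\partial^\alpha\Pi f(t)|\le Cw_J^{-|\alpha|}\sup_{|t'-t|\le Dw_J}|f(t')|,\qquad|\alpha|\le Q.\tag{9}$$

If $\beta\notin\{2,d/2\}$, put $\Lambda=1$ and $\omega_j=(1+|j-j^*|)^{-2}$, where $j^*=J$ for $2\beta>d$ and $j^*=j_0$ for $2\beta<d$. Otherwise put $\Lambda=\log^3n$ and $\omega_j=1/\log n$. Sums over $j$ run from $j_0$ to $J$ and have at most $C\log n$ terms. We have $\sum_j\omega_j\le C$ and
$$\sum_j\omega_j^{-2}M(w_j)w_j^{-2\beta}\le C\Lambda\eta^{-2},\tag{10}$$
$$N\sum_j\omega_j^{-2}w_j^{-2}+Nw_J^{-2}\log^2n\le C\Lambda r^{-2}.\tag{11}$$
For (10), note that $M(w_j)w_j^{-2\beta}\le C\eta^{-2}$ by (8). If $2\beta\ne d$, this sequence decreases geometrically away from $j^*$. For (11), use (8) with $\ell=\Delta$ to get
$$Nw_J^{-2}\le CNh^2\Delta^{-4}\le C\Delta^{2\beta-4}r^{-2}.$$
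If $\Lambda=1$, then $\beta>2$ and the power of $\Delta$ absorbs all logarithms. Otherwise the left side of (11) is at most $CNw_J^{-2}\log^2n$.

*Step 2: the prior.* Let $p_0(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and put $\delta=c_0r$. By (8), $\delta\le2c_0\ell_*^{\beta-1}$. Hence $\delta\le w_J/2$ for small $c_0$.

Take the following independent variables: $\theta_0$ uniform on $\Theta_0$, $\vartheta$ such that $\vartheta/\delta$ has density $p_0$, and $\xi_\mu$ with density $p_0$ for each $\psi_\mu$ whose support meets $[-4h,4h]^d$. Define
$$W(t)=\sum_\mu A_\mu\xi_\mu\{\psi_\mu(t)+\psi_\mu(-t)\},\qquad A_\mu=c_0\omega_jw_j^\beta\ \text{ at level }j.$$

In case I, put $U=0$. In case II, a further fluctuation takes over the role of the noise. Let $Z$ be an independent centred stationary Gaussian field whose covariance $K_Z$ is supported in the unit ball and whose spectral density is of order $(1+|\cdot|^2)^{-Q}$. The product of a Matérn covariance and a smooth compactly supported covariance has these properties. The reproducing kernel Hilbert space of $Z$ is the Sobolev space of order $Q$, with an equivalent norm [19, Chapter 10]. Put
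$$U(t)=\frac{c_0w_J^\beta}{\log n}\{Z(t/w_J)+Z(-t/w_J)\}.$$

With $y=x-\theta_0$ and $t=y-\vartheta e_1$, the random regression function is
$$m(x)=-\tfrac12|y|^2+\chi(y/h)\big\{\vartheta y_1-\tfrac12\vartheta^2+W(t)+U(t)\big\}.\tag{12}$$

We check that $m\in\mathcal F$ outside a negligible event. The field $Z$ has $C^{k+1}$ paths, and (12) involves its values on at most $Cn^2$ unit cubes. By the Borell–TIS inequality [1], its derivatives up to order $k+1$ are bounded there by $\log n$, except with probability $Cn^2\exp(-c\log^2n)$.

Outside this event, the summand involving $U$ has size $Cc_0w_J^\beta$ at scale $w_J$. Level $j$ of the summand involving $W$ has size $Cc_0\omega_jw_j^\beta$ at scale $w_j$. The remaining perturbation has size $Cc_0h^\beta$ at scale $h$. The Hessian and Hölder bounds therefore hold for small $c_0$.

Where $\chi(y/h)=1$, we have $m=-\frac12|t|^2+W(t)+U(t)$, which is even in $t$. So the maximum is at $\theta=\theta_0+\vartheta e_1$, and (A2) holds if $\gamma=\infty$. In general, $|W+U|\le Ch^2$ on the relevant region, and the cutoff values at $\theta\pm t$ differ by at most $C\delta/h$. Hence
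$$|m(\theta+t)-m(\theta-t)|\le C\delta|t|\,\mathbf 1\{|t|\ge h/2\}.$$
This gives (A2) for $\gamma<\infty$, where $\delta=c_0h^{\gamma-1}$.

We may assume that $\hat\theta\in[0,1]^d$. As $r\ge n^{-2\beta/d-1/2}$, the exceptional event contributes $o(r^2/\Lambda)$ to the Bayes risk. It suffices to bound the Bayes risk below by $cr^2/\Lambda$. The design is independent of the prior, so we condition on it.

*Step 3: conditioning on $\theta_0$.* Write $X=X_{\theta_0}$, $\rho_j=2(D+1)w_j$ and $\nu_j=\nu_{\theta_0}(\rho_j)$. Choose $c_2$ so small that, in case II, the bound of Lemma 3 for $E\nu_J$ is at most $1/4$. By Lemma 3, (10) and Markov's inequality, with probability at least $1/4$ we have
$$\#X\le CN,\qquad\sum_j\omega_j^{-2}\nu_jw_j^{-2\beta}\le C\Lambda\eta^{-2},\qquad\text{and }\nu_J=0\text{ in case II.}\tag{13}$$
Fix such a $\theta_0$, and let $y_i=x_i-\theta_0$ and $t_i=y_i-\vartheta e_1$. Discard the observations with $\chi_i=\chi(y_i/h)=0$, which carry no information. If $\sigma=0$, discard repetitions too.

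Given $(\vartheta,\xi)$, the data are Gaussian with a nonsingular covariance matrix $\Sigma$. In case I, $\Sigma=\sigma^2I$. In case II, $\nu_J=0$ gives $|t_i+t_{i'}|>w_J$ for all $i,i'$, so that
$$\Sigma_{ii'}=\sigma^2\mathbf 1\{i=i'\}+2\Big(\frac{c_0w_J^\beta}{\log n}\Big)^2\chi_i\chi_{i'}K_Z\Big(\frac{y_i-y_{i'}}{w_J}\Big).\tag{14}$$
In both cases $\Sigma$ does not depend on $(\vartheta,\xi)$.

*Step 4: cancelling the shift.* The derivative of the mean of $Y_i$ with respect to $\vartheta$ is $-\chi_iF(t_i)$, where
$$F(t)=\partial_1W(t)-e_1^\top t.$$
The function $F$ is odd, and $|F(t)|\le Ch$ for $|t|\le Ch$. Its derivatives of order $k-1$ are Hölder continuous with exponent $\beta-k$ and constant $C$. Its derivatives of order $|\alpha|\in\{k,\dots,Q\}$ are bounded by $Cw_J^{\beta-1-|\alpha|}$. Subtracting a local Taylor polynomial of degree $k-1$ and using (9), we obtain
$$|\partial^\alpha(\Pi F-F)|\le Cw_J^{\beta-1-|\alpha|},\qquad|\alpha|\le Q.\tag{15}$$

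Define the odd function
$$s(t)=\operatorname{sign}\{\operatorname{dist}(t,-X)-\operatorname{dist}(t,X)\},$$
with $s=0$ if $X$ is empty. If $y\in X$ is not $\rho$-matched, then $s=\pm1$ on the ball of radius $\rho/2$ about $\pm y$.

Call $\mu$ *active* if the support of $\psi_\mu$ is within distance $w_J$ of $y$ or $-y$ for some $y\in X$. Put $V_\mu=c_\mu(sF)/(2A_\mu)$ for active $\mu$, and $V_\mu=0$ otherwise. The vector $V$ is an affine function of $\xi$ and does not depend on $\vartheta$.

Each $y\in X$ activates at most $C$ indices per level, and $|c_\mu(sF)|\le Ch$ for all of them. Suppose that $\psi_\mu$ is a wavelet of level $j$ activated by a point that is not $\rho_j$-matched. Then $s$ is constant on its support, and the vanishing moments give $|c_\mu(sF)|\le Cw_j^{\beta-1}$. There are at most $CN\asymp M(w_{j_0})$ active scaling functions. By (10), (11) and (13),
$$|V|^2\le C\Lambda r^{-2}+C\sum_j\omega_j^{-2}\big(h^2\nu_jw_j^{-2\beta}+Nw_j^{-2}\big)\le C\Lambda r^{-2}.\tag{16}$$

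Every basis function that is nonzero at $t_i$ or $-t_i$ is active. Hence the derivative of the mean of $Y_i$ along $\partial_\vartheta+\sum_\mu V_\mu\partial_{\xi_\mu}$ is
$$g_i=\chi_i\big[\tfrac12\{\Pi(sF)(t_i)+\Pi(sF)(-t_i)\}-F(t_i)\big].$$
We always have $|g_i|\le Ch$. If $y_i$ is not $\rho_J$-matched, the locality in (9) gives $g_i=\chi_iF_0(t_i)$, where $F_0$ is the odd part of $\Pi F-F$. This function also satisfies the bound (15).

In case I, $\sigma\asymp w_J^\beta$, and so
$$g^\top\Sigma^{-1}g\le C\big(h^2\nu_Jw_J^{-2\beta}+Nw_J^{-2}\big).$$

In case II, multiply $F_0$ by a smooth cutoff at scale $w_J$ that equals 1 at all $t_i$ and is supported within $w_J$ of them. After the argument is rescaled by $w_J$, the product has squared Sobolev norm of order $Q$ at most $CNw_J^{2\beta-2}$. For any vector $z$, the reproducing property and (14) then give
$$(z^\top g)^2\le CNw_J^{-2}\log^2n\cdot z^\top\Sigma z,$$
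that is, $g^\top\Sigma^{-1}g\le CNw_J^{-2}\log^2n$.

In both cases, (11) and (13) yield
$$g^\top\Sigma^{-1}g\le C\Lambda r^{-2}.\tag{17}$$

*Step 5: the information inequality.* We follow the proof of the multivariate van Trees inequality [9]. Let $f(\vartheta,\xi,Y)$ be the joint density, and put
$$\mathcal S=f^{-1}\Big\{\partial_\vartheta f+\sum_\mu\partial_{\xi_\mu}(V_\mu f)\Big\}.$$
The density vanishes on the boundary of the parameter box. For $\hat\vartheta=e_1^\top(\hat\theta-\theta_0)$, integration by parts gives $E\{(\hat\vartheta-\vartheta)\mathcal S\}=1$. Hence $E(\hat\vartheta-\vartheta)^2\ge1/E\mathcal S^2$.

The variable $\mathcal S$ is a sum of three terms. The prior score of $\vartheta$ has second moment $\pi^2/\delta^2$. The Gaussian score has second moment $E\,g^\top\Sigma^{-1}g$. For the third term, write $V_\mu=V_\mu^0+\sum_{\mu'}B_{\mu\mu'}\xi_{\mu'}$ and $\varphi_\mu=(p_0'/p_0)(\xi_\mu)$. The term equals
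$$\sum_\mu V^0_\mu\varphi_\mu+\sum_{\mu\ne\mu'}B_{\mu\mu'}\varphi_\mu\xi_{\mu'}+\sum_\mu B_{\mu\mu}(\xi_\mu\varphi_\mu+1).$$
The variables $\xi_\mu$, $\varphi_\mu$ and $\xi_\mu\varphi_\mu+1$ are centred and square integrable, and they are independent for different $\mu$. The second moment of the third term is therefore at most
$$C\Big(|V^0|^2+\sum_{\mu,\mu'}B_{\mu\mu'}^2\Big)\le CE|V|^2.$$

By (16) and (17), $E\mathcal S^2\le C\Lambda r^{-2}$. Since (13) has probability at least $1/4$ for every design, the Bayes risk is at least $cr^2/\Lambda$. □

Table 1 follows from Theorems 1–3 by putting $h=1$ and $M(\ell)=n^2\ell^d$ in (2). For a fixed noise level, we can also say exactly when the class of designs affects the rate.

**Corollary 1** *Assume (A1) and (A2), and let $\sigma\in(0,1]$ be fixed. Then $R_{\rm ran}$ is of order $n^{-(\gamma-1)/(2\gamma+d)}$. If $1/\beta-1/\gamma\le2/d$, the other three risks have the same order. If $1/\beta-1/\gamma>2/d$, then $R_{\rm grid}$, $R_{\rm sep}$ and $R_{\rm fix}$ are of order*
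$$n^{-(\gamma-1)\alpha_j},\qquad\alpha_j=\frac{\beta+j}{d\gamma+j(2\gamma+d)},$$
*with $j=0$, $1$ and $\beta$, respectively, and all four orders differ. For $\gamma=\infty$, the exponents are understood as limits.*

*Proof.* For $\gamma=\infty$, see Table 1. Let $\gamma<\infty$. For large $n$ we have $\sigma\ge\Delta^\beta$, so $\eta_{\rm ran}(h)\asymp\sigma N^{-1/2}$, and $h$ is of order $n^{-1/(2\gamma+d)}$. At this $h$, the grid term $\Delta^\beta$ is $O(h^\gamma)$ exactly when $1/\beta-1/\gamma\le2/d$.

Otherwise, $\alpha_j$ increases strictly in $j$ and stays below $1/(2\gamma+d)$. For the grid, $h^\gamma$ is of order $\Delta^\beta$. For $j=1$ and $j=\beta$, we balance the three quantities $h^\gamma$, $\ell^j\Delta^{\beta-j}$ and $\sigma M(\ell)^{-1/2}$. This gives $h$ of order $n^{-\alpha_j}$, and the resulting $M(\ell)$ lies in $[1,N]$ for large $n$. □

## 5. Conclusion

For a smooth, strongly concave and symmetric peak, the fine arrangement of the design points can change the rate at which the maximum is located. This happens in every dimension when the noise is small enough, and at any fixed noise level when $1/\beta-1/\gamma>2/d$. In the latter case, well separated designs lose a power of $n$ against a vernier with small clusters, and every fixed design loses a power of $n$ against a random one. Under exact symmetry, our estimator uses a window that does not shrink with $n$, in line with the large bandwidths observed in [10].

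The results concern orders of magnitude, with known $\beta$, $\gamma$, $L$ and $\sigma$. They do not identify optimal constants, and so they do not rank designs that attain the same rate. The logarithmic gap in the two borderline cases of Theorem 3 also remains open.
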